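# FINITE SWITCHING IN DUAL CONTROL PROBLEMS WITH MIXED LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear control system with analytic coefficients, subject to $u\ge0$ and the mixed constraints $Cx+Eu+d\ge0$, together with its dual. Suppose that the running cost is linear and that no minor of $E(t)$ ever vanishes. Then every feasible solution of either problem can be replaced, without changing its endpoints or its cost, by one whose control is piecewise analytic. The number of pieces is bounded in terms of the coefficients and the time interval, and no Slater condition is needed. If the controls may be measures, a bounded number of $\delta$-functions is enough.

For constant $E$ the condition is exact. If a minor vanishes, some constant coefficient problem with this $E$ has an optimal measure control, but none with finitely many analytic pieces and impulses. We also prove finite switching for bounded controls under a condition on the active constraints alone, and for positive definite quadratic costs when no minor vanishes and both problems are solved without a duality gap.

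## 1. Introduction

Murray [10] considered a convex control problem with linear dynamics and mixed constraints $Cx+Eu+d\ge0$, $u\ge0$, whose dual is a problem of the same kind. Motivated by the difficulty of computing solutions, he gave conditions on $E$ and the cost which keep the optimal states and costates absolutely continuous, whatever the other matrices may be. For computation one wants more, because an absolutely continuous arc can still change its active constraints infinitely often. When the cost is linear, this is the old question of the form of the solutions to Bellman's bottleneck problem, or continuous linear program [2], [12], [21].

We show that this question can also be answered from $E$. For analytic data and linear running costs, a bounded number of analytic pieces suffices in both problems if no minor of $E$ vanishes. Almost every constant matrix passes this test. Every constant matrix which fails it occurs in a problem, with measures allowed as controls, that requires infinitely many switches. These are our main results, Theorems 3 and 5. Theorem 2 treats bounded controls under a rank condition which admits upper and lower bounds on $u$, and Theorem 4 treats quadratic costs.

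Finite switching is classical when the control ranges over a fixed polytope [6], [13], and Sussmann [20] obtained uniform bounds for certain nonlinear systems. Proposition 1 is a vector counterpart of his estimate for the zeros of a switching function. For separated continuous linear programs, in which the state enters neither the dynamics nor the control constraints, finite structure was established by Anderson, Nash and Perold [1] and Pullan [14]; see also [19], [22]. Shen and Pang [18] excluded infinite switching in complementarity systems whose vector field is Lipschitz. Recent computational work that proceeds arc by arc includes [8].

In the problems studied here the control polyhedron moves with the state. It may change its combinatorial type, collapse to a point, or be unbounded. The constraints can therefore be nonregular in the sense of [4], and the optimality system is discontinuous. We know of no earlier finite switching theorem for this class with generic $E$. For nonlinear systems, by contrast, infinite switching can persist under perturbation [7]. Our assumptions allow implicit state constraints but exclude active constraints on the state alone, so the results on separated programs are not special cases of ours.

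## 2. The primal and dual problems

Let $T=[t_0,t_1]$. All coefficients are real analytic on a neighbourhood of $T$, and dual variables are row vectors. The primal problem is

$$
(P)\qquad \text{minimize}\quad \Psi_P=l(x(t_0),x(t_1))+\int_T[ax+f(t,u)]\,dt
$$

subject to

$$
\dot x=Ax+Bu+c,\qquad Cx+Eu+d\ge0,\qquad u\ge0 .
$$

Its dual, constructed in [10] by the method of [17], is

$$
(D)\qquad \text{minimize}\quad \Psi_D=l^\#(p(t_0),p(t_1))+\int_T[pc+wd+f^*(t,u^*)]\,dt
$$

subject to

$$
\dot p=-pA-wC+a,\qquad pB+wE\le u^*,\qquad w\ge0 .
$$

Here $l^\#(p_0,p_1)=\sup\{p_0x_0-p_1x_1-l(x_0,x_1)\}$ and $f^*$ is the conjugate of $f$. States are absolutely continuous and controls are integrable. Except in Theorem 4 we take $f(t,u)=b(t)u$, so that $u^*=b$ and the term $f^*$ disappears.

If the running cost is adjoined as a state, the objective of either problem depends only on the endpoints, and the constraints take the form

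$$
(S)\qquad \dot x=Ax+Bu+c,\qquad y:=Gx+Hu+g\ge0 .
$$

For (P) we have $H=\binom{E}{I}$, and for (D), after transposing, $H=\binom{-E^{\mathsf T}}{I}$. From now on $n$, $m$ and $r$ are the dimensions of $x$, $u$ and $y$ in (S). The matrix $H(t)$ always has rank $m$. We write $H^+=(H^{\mathsf T}H)^{-1}H^{\mathsf T}$ and $\Pi=I-HH^+$.

DEFINITIONS. An *extended solution* of (S), as in [11], consists of a finite vector measure $du$ on $T$ and a function $x$ of bounded variation such that

$$
dx=(Ax+c)\,dt+B\,du,\qquad (Gx+g)\,dt+H\,du\ge0 .
$$

Its endpoints are $x(t_0-)$ and $x(t_1+)$. A control has $N$ *analytic pieces* if $T$ can be cut into at most $N$ intervals, on each of which the control agrees with a function analytic on the closed interval. A measure is $N$-*elementary* if it is the sum of such a control and at most $N$ $\delta$-functions.

ASSUMPTION 1. For every $t\in T$, any $m$ rows of $H(t)$ are linearly independent.

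For both (P) and (D), this says that every square submatrix of $E(t)$ is nonsingular. It neither bounds the controls nor limits the number of active constraints.

ASSUMPTION 2. For every $t\in T$:

(i) $H(t)u\ge0$ only for $u=0$;

(ii) whenever $y=G(t)x+H(t)u+g(t)\ge0$, any $m$ or fewer rows of $H(t)$ for which $y_j=0$ are linearly independent.

The usual regularity condition asks that all the active rows be independent, which is stronger than (ii). Assumption 2 holds, for example, if no minor of $E$ vanishes and the bounds $u_j\le1$ are added to (P).

## 3. Counting the switches

A *bounded partition* of an open interval $I\subset T$ is the family of open intervals, called *pieces*, left after removing a bounded number of points. The bound may depend on the coefficients and on named constants, but not on $I$ or on the solution considered.

DEFINITION. A vector function $Z$ is $\varepsilon$-*steady* on an interval if either it vanishes identically, or it never vanishes and any two values of $Z/|Z|$ differ by at most $\varepsilon$.

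PROPOSITION 1. *Let $A$ and $L$ be analytic matrices on $T$ and let $K,\varepsilon>0$. If $z$ is locally absolutely continuous on $I$ and*

$$
|\dot z-Az|\le K|Lz|\quad\text{a.e.},
$$

*then $Lz$ is $\varepsilon$-steady on each piece of a bounded partition of $I$.*

PROOF. Put $L_0=L$, $L_{i+1}=\dot L_i+L_iA$ and $Z_i=(L_0z,\dots,L_iz)$. Then

$$
\dot Z_i=(0,\dots,0,L_{i+1}z)+O(|Z_i|).\tag{3.1}
$$

The analytic functions on $T$ form a Noetherian ring. Hence for some $k\ge1$ the rows of $L_k$ are combinations, with analytic coefficients, of the rows of $L_0,\dots,L_{k-1}$, and so $\dot Z_{k-1}=O(|Z_{k-1}|)$.

A function satisfying $|\dot Z|\le K'|Z|$ is $\varepsilon$-steady on every interval of length at most $\varepsilon/K'$. The conclusion therefore holds for $Z_{k-1}$ and every $\varepsilon$. We show that it passes from $Z_{i+1}$ to $Z_i$.

Write $Z_{i+1}=(Z_i,w)$ and take a piece on which it is $\delta$-steady, where $\delta\le\frac14$ will be chosen below. We may assume that it is nonzero. The ratio $|w|/|Z_{i+1}|$ varies by at most $\delta$. If it is at most $\frac12$ somewhere, then $w=O(|Z_i|)$ throughout, and the preceding remark applies to $Z_i$.

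Otherwise $w$ is nonzero and $4\delta$-steady. Write (3.1) as $\dot Z_i=(0,w)+F(t)Z_i$, with $F$ bounded and measurable, and subdivide into intervals of length at most $\delta$. On each of them $F$ has a fundamental matrix $\Phi=I+O(\delta)$. The derivative of $X=\Phi^{-1}Z_i$ is nonzero, and its direction is within $O(\delta)$ of a fixed unit vector $e$. For small $\delta$ the function $s=X\cdot e$ is thus strictly increasing, and

$$
X=se+\psi(s),\qquad \psi(s)\perp e,
$$

where $\psi$ has Lipschitz constant $O(\delta)$. Extend $\psi$ to $\mathbf R$ with the same constant. Then

$$
|X-(se+\psi(0))|\le O(\delta)|s|\le O(\delta)\,|se+\psi(0)| .
$$

For $s\ne0$, therefore, $Z_i$ is nonzero and its direction is within $O(\delta)$ of the direction of $se+\psi(0)$. The latter is $\pm e$ if $\psi(0)=0$, and otherwise moves monotonically along a half circle. After cuts at $s=0$ and at no more than $2\pi/\varepsilon$ other values, it varies by at most $\varepsilon/2$ on each piece. It remains to take $\delta$ small compared with $\varepsilon$. *Q.E.D.*

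We apply this to the system

$$
\dot x=Ax+Bu,\quad y=Gx+Hu,\qquad dp=pA'\,dt+d\mu\,G',\quad d\mu\,H=pB'\,dt\tag{3.2}
$$

on $I$. The analytic matrices $A',B',G'$ need not be related to $A,B,G$. Affine terms are covered by adjoining constant components to $x$ and $p$. The function $u$ is Borel and locally integrable, and $\mu$ is a row of $r$ nonnegative Radon measures. With $\sigma=dt+\sum_j\mu_j$, we require

$$
y\ge0\quad\sigma\text{-a.e.},\qquad y_j=0\quad\mu_j\text{-a.e. for each }j.\tag{3.3}
$$

DEFINITIONS. A set of rows of $H$ is *singular* if it has at most $m$ elements and is dependent at some $t\in T$. A set is *good* if it contains no singular set. Fix $\gamma>0$. A *complementary triple* is a point $(t,y,\lambda)$ with $y\ge0$, $\lambda\ge0$, $\lambda y=0$, and $\sum_{j\in S}y_j\ge\gamma|y|$ for every singular $S$.

Three facts will be used repeatedly.

1. A good set which is dependent at some time has more than $m$ elements, and any $m$ of them form a basis at all times.
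2. The zero set of a nonzero $y$ in a complementary triple is good.
3. If two complementary triples have the same $t$, $\Pi y$ and $\lambda H$, then $\lambda y'=\lambda'y=0$. Indeed $y-y'$ is in the range of $H$, so $(\lambda-\lambda')(y-y')=0$.

A family $\mathcal F$ of complementary triples *settles* row $j$ if either $\lambda_j>0$ on $\mathcal F$, or $y_j>0$ on $\mathcal F$ and the other rows have rank $m$ throughout $T$.

PROPOSITION 2. *For each $K$ there are $\varepsilon,K'>0$ with the following property. Let $\mathcal F$ be a nonempty family of complementary triples which settles no row, and whose times differ by at most $\varepsilon$. Consider the conditions*

($\alpha$) *$0<|y|\le K|\Pi y|$ on $\mathcal F$, and the vectors $\Pi y/|\Pi y|$ differ by at most $\varepsilon$;*

($\beta$) *$0<|\lambda|\le K|\lambda H|$ on $\mathcal F$, and the vectors $\lambda H/|\lambda H|$ differ by at most $\varepsilon$.*

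*Then:*

(a) *($\alpha$) implies $|\lambda|\le K'|\lambda H|$ on $\mathcal F$;*

(b) *($\beta$) implies $|y|\le K'|\Pi y|$ on $\mathcal F$;*

(c) *($\alpha$) and ($\beta$) do not both hold.*

PROOF. In each case suppose that the assertion fails for families $\mathcal F_i$ with $\varepsilon=1/i$ and $K'=i$. We may rescale $y$ and $\lambda$ separately in each triple. All limits are taken along successive subsequences, so they occur at the same time $t$.

(a) Normalize $|\Pi y|=1$, and take $|\lambda|=1$ in a triple violating the inequality. In the limit we obtain $(y,\lambda)$ with $y\ne0$, $\lambda\ne0$ and $\lambda H=0$. The support of $\lambda$ is good and dependent, so it contains a basis.

Choose $j$ with $y_j>0$. This row lies outside that basis and is not settled, so each $\mathcal F_i$ contains a triple whose $y_j$ vanishes. Their limit is a vector $y'\ge0$ with $y'_j=0$ and $\Pi y'=\Pi y$. Since $\lambda H=0$, we have $\lambda y'=\lambda y=0$. Thus $y'-y$ lies in the range of $H$ and vanishes on a basis. Hence $y'=y$, a contradiction.

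(b) Normalize $|\lambda H|=1$, and take $|y|=1$ in a violating triple. In the limit $y$ is a nonzero vector in the range of $H$. Its zero set is good and contains no basis, so the rows in it are independent.

Choose $j$ with $\lambda_j>0$. As row $j$ is not settled, there is another limit $\lambda'\ge0$ with $\lambda'_j=0$ and $\lambda'H=\lambda H$. Then $\lambda'y=\lambda y=0$, so both vectors are supported in the zero set of $y$. Independence gives $\lambda'=\lambda$, a contradiction.

(c) Normalize $|\Pi y|=|\lambda H|=1$ and take any limit $(y,\lambda)$. As in (b), there is a second limit $(y',\lambda')$ with $\lambda'\ne\lambda$. By fact 3, $y$ vanishes on $S=\operatorname{supp}\lambda\cup\operatorname{supp}\lambda'$. This set is good and dependent, so it contains a basis. As in (a), there is now a third limit $(y'',\lambda'')$ with $y''\ne y$. By fact 3, $y''$ also vanishes on $S$, which forces $y''=y$. *Q.E.D.*

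THEOREM 1. *Let (3.2) and (3.3) hold on $I$, and suppose that*

$$
\sum_{j\in S}y_j>\gamma|y|\quad\sigma\text{-a.e., for every singular set }S.\tag{3.4}
$$

*Then there is a bounded partition of $I$ such that, on each piece and for each $j$, either $y_j=0$ a.e. or $\mu_j=0$.*

Under Assumption 1 there are no singular sets, so (3.4) imposes nothing.

PROOF. If $m=0$, apply Proposition 1 to each component of $y=Gx$. For $m\ge1$ we use induction on $r$. Write $d\mu=\lambda\,d\sigma$. After discarding a $\sigma$-null set, each subinterval gives a family of complementary triples $(t,y(t),\lambda(t))$.

*Removing a settled row.* Suppose that row $j$ is settled on a piece. If $y_j>0$, then $\mu_j=0$ and we delete the row.

If $\lambda_j>0$, then $y_j=0$, and (3.4) shows that the row $H_j$ never vanishes on $T$. Choose an analytic matrix $W$ whose columns form a basis of its kernel. Then

$$
u=-|H_j|^{-2}H_j^{\mathsf T}G_jx+Wu'.\tag{3.5}
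$$

Multiplying $d\mu\,H=pB'dt$ by $W$ gives the corresponding equation for the remaining rows. Multiplying it by $H_j^{\mathsf T}$ allows us to eliminate $\mu_j$ from the equation for $p$. We obtain a system (3.2) with $r-1$ rows and $m-1$ controls. If $S$ is singular for this system, then $S\cup\{j\}$ was singular before, so (3.4) persists.

Only finitely many reduced systems arise in these two ways. It is therefore enough to find a bounded partition on each piece of which $y=0$, or $\mu=0$, or some row is settled.

*A first bound.* We claim that one of the inequalities

$$
|y|\le K|\Pi y|,\tag{3.6}
$$

$$
|\lambda|\le K|\lambda H|\tag{3.7}
$$

holds throughout $I$, with $K$ depending only on $H$.

Suppose that, at some time, a nontrivial nonnegative combination of the rows of a good set vanishes. A minimal such combination involves exactly $m+1$ rows. Its coefficients are proportional to signed $m\times m$ minors, which never vanish on $T$. So there is a continuous $\theta(t)\ge0$, positive exactly on these rows, with $\theta H=0$ on $T$. The identity $\theta y=\theta\Pi y$ bounds these components of $y$ by a multiple of $|\Pi y|$. They include a basis, and (3.6) follows.

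If there is no such combination, compactness gives (3.7) for every $\lambda\ge0$ with good support. The support of $\lambda(t)$ is good by (3.3) and (3.4).

*Settling a row.* Wherever (3.6) holds, Proposition 1 applies to $\Pi y=\Pi Gx$, because

$$
\dot x=(A-BH^+G)x+BH^+y .
$$

On a piece where (3.7) holds, $\mu$ has a Lebesgue density bounded by $K|pB'|$. Then $p$ is locally absolutely continuous, Proposition 1 applies to $pB'$, and $\lambda H$ is a positive multiple of $pB'$.

Begin with whichever inequality holds on $I$, and partition $I$ into short pieces on which the vector on its right side is steady. If that vector vanishes on a piece, then $y=0$ or $\mu=0$ there. Otherwise Proposition 2(a) or (b) shows that a row is settled, or that the other inequality holds with a new constant.

Where both inequalities hold, use Proposition 1 again to obtain short pieces on which $\Pi y$ and $pB'$ are both as steady as Proposition 2(c) requires. On each of these pieces one of the two vectors vanishes or a row is settled. *Q.E.D.*

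## 4. Existence of piecewise analytic solutions

Theorem 1 concerns solutions which have multipliers. We first obtain multipliers under strict feasibility. The uniformity of the bound will then allow us to remove that hypothesis.

PROPOSITION 3. *Suppose that Assumption 2(i) holds, or that for each $t$ there is a $u$ with $H(t)u>0$. Suppose also that (S) has a solution with all $y_j\ge\varepsilon>0$ a.e.*

(a) *Every solution is a limit, uniformly in $x$, of solutions with continuous controls.*

(b) *Let $(\bar x,\bar u)$ minimize $\ell=\pi_0x(t_0)+\pi_1x(t_1)$ among all solutions, or among those with the same initial state as the strictly feasible one. Then there are $\mu\ge0$ and $p$ with*

$$
dp=-pA\,dt+d\mu\,G,\qquad d\mu\,H=pB\,dt,\qquad p(t_1+)=\pi_1,
$$

*such that (3.3) holds after $\bar u$ is changed on a Lebesgue null set. If $\ell$ is not constant on the competing solutions, then $\mu\ne0$.*

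PROOF. Given a solution, let $u_\delta(t)$ be the mean of $u$ over $T\cap[t-\delta,t+\delta]$, and keep the initial state. Then $u_\delta$ is continuous, $u_\delta\to u$ in $L^1$ and a.e., and $x_\delta\to x$ uniformly. Since $H$ is Lipschitz and $u$ is integrable, the difference between $y_\delta$ and the corresponding mean of $y$ tends uniformly to zero. Mixing a solution with the strictly feasible one and then averaging proves (a).

In particular, some continuous control gives $y>0$ on $T$. Apply the multiplier theorem for convex programs with a strictly feasible point [9, §8.3], with constraint space $C(T;\mathbf R^r)$. It gives $\mu\ge0$ such that

$$
\ell(x)-\int_Td\mu\,y\ \ge\ \ell(\bar x)\tag{4.1}
$$

for all continuous controls and permitted initial states, whether or not $y\ge0$. The left side is affine and bounded below, so it is constant. Together with (a), this proves the last assertion of (b).

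Define $p$ by its differential equation and terminal value. After integration by parts, the term in (4.1) containing $u$ is $\int(pB\,dt-d\mu\,H)u$. Hence $d\mu\,H=pB\,dt$.

Write $d\mu=\mu^a\,dt+\theta\,d\nu$ with $\nu$ singular. Then $\theta H=0$ $\nu$-a.e. If $Hu>0$ is solvable, this gives $\theta=0$. Under Assumption 2(i) the controls are bounded, so by taking limits there is an admissible control value at $\bar x(t)$ for every $t$. On a null set carrying $\nu$, replace $\bar u$ by the admissible value of least norm. There $\theta\bar y=\theta(G\bar x+g)\ge0$.

Now put $\bar u_\delta$ into (4.1). As $\bar y_\delta\ge-o(1)$ uniformly, Fatou's lemma gives

$$
\int\mu^a\bar y\,dt+\int\theta(G\bar x+g)\,d\nu\le0 .
$$

This is (3.3). *Q.E.D.*

DEFINITION. A solution is *basic with $N$ pieces* if its interval can be cut into at most $N$ closed intervals, on each of which $y_J=0$ for a set $J$ of $m$ rows with $H_J$ nonsingular. On such a piece $u=-H_J^{-1}(G_Jx+g_J)$, so $x$ and $u$ are analytic.

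THEOREM 2. *Let Assumption 2 hold and let $\rho>0$. There are an integer $N$ and a division of $T$ into finitely many intervals with the following property. On each interval, any solution of (S) with $|x(t_0)|\le\rho$ has the same endpoints as a convex combination of $n+2$ basic solutions with $N$ pieces. In particular, its endpoints on $T$ are attained by a control with a bounded number of analytic pieces.*

*If Assumption 1 also holds, no division is needed, and one $N$ serves for all $\rho$ and all subintervals of $T$.*

PROOF. Let $(S_\varepsilon)$ be (S) with $\varepsilon\in[0,1]$ added to each component of $g$. Assumption 2(i) gives $|u|\le K(1+|x|)$. Hence all solutions of these systems with $|x(t_0)|\le\rho$ have $(x,u)$ in one compact set.

Fix $t_*\in T$. On a small closed neighbourhood $T_*$, the singular sets are precisely those dependent at $t_*$. If $T_*$, $\varepsilon$ and $\gamma$ are small, then (3.4) holds at every admissible point in our compact set, since otherwise a limit would contradict Assumption 2(ii) at $t_*$. Finitely many such neighbourhoods cover $T$, so we may replace $T$ by $T_*$. Under Assumption 1 this step is unnecessary, and it is the only place where $\rho$ is used.

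*An auxiliary cost.* For each good set $S$ with $|S|<m$, let $H_S^\dagger$ be an analytic right inverse of $H_S$, and put $Q_S=I-H_S^\dagger H_S$. Let $V_S$ be the space of analytic row vectors $\beta$ for which there is a solution $q$ of

$$
\dot q=-qA+(qB+\beta)H_S^\dagger G_S,\qquad (qB+\beta)Q_S=0 .\tag{4.2}
$$

By analytic continuation, solvability on any subinterval implies solvability on $T$.

The space $V_S$ is proper. To see this, take any analytic $\phi$, solve $\dot q=-qA+\phi H_S^\dagger G_S$, and put $\beta=\phi-qB$. If $\beta\in V_S$, then $\phi Q_S=-q_0BQ_S$ for a solution $q_0$ of the first equation in (4.2) with $\beta=0$. The right side lies in a fixed finite dimensional space, whereas the functions $\phi Q_S$ form an infinite dimensional one.

We can therefore choose $\beta$ outside all the spaces $V_S$. Adjoin a state $z$ with $\dot z=\beta u$ and initial value zero.

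*The relaxed systems.* Fix a solution of (S). Let $\mathcal K_\varepsilon\subset\mathbf R^{n+1}$ be the set of terminal values $(x,z)$ attainable in $(S_\varepsilon)$ from its initial state. This set is convex, and it is compact by weak compactness of the controls. For $\varepsilon>0$ the fixed solution is strictly feasible.

Take a solution whose terminal value minimizes $\pi x+\vartheta z$ over $\mathcal K_\varepsilon$, where $\vartheta\ne0$. Proposition 3 gives multipliers with

$$
dp=-pA\,dt+d\mu\,G,\qquad d\mu\,H=(pB+\vartheta\beta)\,dt .
$$

Apply Theorem 1, treating $1$, $\varepsilon$ and $\vartheta$ as constant components of the state and costate. We get at most $N$ pieces, where $N$ is independent of $\varepsilon$, $\pi$, $\vartheta$ and the solution.

On a piece let $S=\{j:\mu_j\ne0\}$. Then $y_S=0$, so $S$ is good. If $|S|<m$, the function $q=p/\vartheta$ solves (4.2), contrary to the choice of $\beta$. Thus $S$ contains a basis, and the minimizing solution is basic with $N$ pieces.

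*Passing to the limit.* Let $\mathcal B_\varepsilon\subset\mathcal K_\varepsilon$ be the set of terminal values of basic solutions with $N$ pieces and good bases. Such a solution is determined by its list of bases and its breakpoints, and depends continuously on the breakpoints and on $\varepsilon$. Hence $\mathcal B_\varepsilon$ is compact, and limits of points of $\mathcal B_\varepsilon$ as $\varepsilon\to0$ lie in $\mathcal B_0$.

For small $\varepsilon>0$, a dense set of linear functionals has the same minimum on $\mathcal B_\varepsilon$ as on $\mathcal K_\varepsilon$. Therefore

$$
\mathcal K_0\subset\mathcal K_\varepsilon=\operatorname{conv}\mathcal B_\varepsilon .
$$

Apply Carathéodory's theorem and let $\varepsilon\to0$. The same $\beta$ and $N$ serve on every subinterval. *Q.E.D.*

We turn to unbounded controls. Under Assumption 1, the argument for (3.6) and (3.7), together with Gordan's theorem of the alternative, leaves two cases. Either Assumption 2 holds, or there is a continuous function $u^0$ with

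$$
(H(t)u^0(t))_j\ge1\qquad\text{for all }j\text{ and }t.\tag{4.3}
$$

In the first case even extended solutions have bounded functions as their controls.

PROPOSITION 4. *Under Assumption 1, every solution of (S) has the same endpoints as a solution with a bounded control.*

PROOF. We use induction on $m$, the case $m=0$ being trivial, and may assume (4.3). The feedback $u=K(1+|x|)u^0$ gives a strictly feasible solution when $K$ is large.

Let $\mathcal R$ be the convex set of attainable endpoint pairs. By Proposition 3(a), the pairs attained by continuous controls form a dense convex subset of $\mathcal R$. They therefore include its relative interior [16, Theorem 6.3].

Any other point of $\mathcal R$ minimizes a linear functional which is not constant on $\mathcal R$. For a solution with these endpoints, Proposition 3 gives a multiplier $\mu\ne0$. By (4.3), $\mu$ is a function and $|\mu|\le K|pB|$.

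This multiplier cannot vanish on an interval. If it did, $p$ would agree there with a solution $p_0$ of $\dot p_0=-p_0A$, and $p_0B$ would vanish on $T$ by analyticity. Then $|\mu|\le K|(p-p_0)B|$, and Gronwall's inequality would give $p=p_0$ and $\mu=0$ throughout $T$.

It follows that some $y_j$ vanishes on each piece supplied by Theorem 1. On that piece the substitution (3.5) gives a system with $m-1$ controls which again satisfies Assumption 1. Apply the induction hypothesis on each piece and concatenate. *Q.E.D.*

We can now prove the main theorem.

THEOREM 3. *Let $f(t,u)=b(t)u$, and suppose that no minor of $E(t)$ vanishes at any $t\in T$. There is an integer $N$, independent of $l$, such that the following hold for both (P) and (D).*

(a) *Every feasible solution has the same endpoints and cost as a feasible solution whose control has $N$ analytic pieces.*

(b) *Every extended feasible solution has the same endpoints and cost as one whose control is $N$-elementary.*

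*In particular, if one of these problems has an optimal solution, then it has an optimal solution of the stated form.*

PROOF. We prove the assertions about endpoints for any system (S) satisfying Assumption 1. By Theorem 2 we may assume (4.3).

Fix $t_*$ and choose a row vector $\nu>0$ such that $\nu H(t_*)$ is not in the span of any $m-1$ rows of $H(t_*)$. Adjoin a constant state $M$ and the constraint

$$
M-\nu y\ge0 .\tag{4.4}
$$

Near $t_*$ the enlarged system satisfies Assumptions 1 and 2. Since finitely many such neighbourhoods cover $T$, it is enough to work on one of them. An impulse at a point of division may be assigned to either side.

(a) By Proposition 4 we may take the control to be bounded. Then (4.4) holds for large $M$, and Theorem 2 applies with a bound independent of $M$.

(b) We first approximate the extended solution by ordinary ones. Partition the interval into cells of length at most $1/i$. On each cell let $u_i$ be the mean of the measure $du$, and keep the initial state. These controls are bounded in $L^1$ and converge weak* to $du$. The states converge boundedly a.e., and the terminal states converge. Comparison with the cell means of the nonnegative measure $(Gx+g)dt+H\,du$ shows that the negative part of $y_i$ tends to zero in $L^1$.

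Add to $u_i$ the feedback $\phi_i(t,x)u^0(t)$, where $\phi_i$ is the largest negative part of a component of $Gx+Hu_i+g$. This function is Lipschitz in $x$, uniformly in $i$. By (4.3) and Gronwall's inequality we obtain solutions of (S), each with a bounded control, whose endpoints converge to the given ones. Their integrals $\int\nu y\,dt$ remain bounded.

Adjoin this integral as another state, choose $M_i$ so that (4.4) holds, and apply Theorem 2. The $i$th solution is replaced by a convex combination of a fixed number of basic solutions, each with a fixed number of pieces. Along a subsequence the lists of bases are constant, and the weights and breakpoints converge.

Consider one term $(x,u)$ of the combination, with weight $\alpha_i$. The quantity $\alpha_i\int\nu y\,dt$ is bounded. Since $u=H^+(y-Gx-g)$, so are $\alpha_i\sup|x|$ and $\alpha_i\int|u|\,dt$.

Take a piece whose limiting length is positive. If its basis contains (4.4), then $\nu y=M_i$ there, so $\alpha_iM_i$ is bounded. If it does not, then $M_i$ does not enter the equations on that piece. In either case $\alpha_ix$ solves a fixed linear analytic equation with bounded initial data and parameters. Along a further subsequence, $\alpha_iu$ converges uniformly to a function analytic on the closed limiting piece. Each piece whose length tends to zero contributes at most one $\delta$-function.

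The weak* limit of the combinations is thus elementary, with a bounded number of pieces and impulses. It is an extended solution with the required endpoints. *Q.E.D.*

COROLLARY 1. *If the data in Theorem 3 are constant, one can take $N\le N_0(1+t_1-t_0)$, where $N_0$ depends only on $A,B,C,E$.*

PROOF. For (P), treat $c$ and $d$ as constant states, and adjoin the integrals of $x$ and $u$ in place of the running cost. The resulting system depends only on $A,B,C,E$. The bounds above are uniform over the subintervals of $[0,1]$, so we cut $T$ into intervals of length at most one. The argument for (D) is the same. *Q.E.D.*

COROLLARY 2. *Under Assumption 1 or Assumption 2, the set of endpoint pairs of solutions of (S) is subanalytic.*

PROOF. For a fixed list of bases, a basic solution is affine in its initial state. On each piece the coefficients are analytic functions of time and of the breakpoints, which range over compact sets. Feasibility is a condition quantified over time. Globally subanalytic sets are closed under Boolean operations and projections [5], so the endpoints of basic solutions with $N$ pieces form such a set.

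By Theorem 2 and the proof of Theorem 3(a), the attainable pairs with $|x(t_0)|\le\rho$ are obtained from these sets by convex combinations of bounded length, projections and finitely many concatenations. *Q.E.D.*

The method also applies to the quadratic costs allowed in [10].

THEOREM 4. *Let $f(t,u)=\frac12u^{\mathsf T}R(t)u+b(t)u$, with $R$ analytic, symmetric and positive definite, and suppose that no minor of $E$ vanishes on $T$. There is an $N$, independent of $l$, such that whenever (P) and (D) have optimal solutions with finite values and $\Psi_P+\Psi_D=0$, the optimal control $u$ has $N$ analytic pieces.*

By Proposition 4 of [10] and the remark following it, such solutions exist if $E$ has positive entries and $l$ merely confines one endpoint to a nonempty compact convex set.

PROOF. Put $\mu=(w,\ u^*-pB-wE)$. Integration by parts expresses $\Psi_P+\Psi_D$ as the sum of $\int\mu y\,dt$ and the nonnegative defects in the conjugacy inequalities for $l$ and $f$. Hence $\mu y=0$ and $u^*=u^{\mathsf T}R+b$ a.e.

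Adjoin a constant state and write $z=(x,p)$. We have $\dot x=Ax+Bu$ and $y=Gx+Hu$, while $\dot p$ is linear in $(z,u,\mu)$ and $\mu H-u^{\mathsf T}R$ is linear in $z$. We prove the conclusion of Theorem 1 for all systems of this form which satisfy Assumption 1, by induction on $r$. The substitution (3.5) preserves the form, and so does deletion of a row when $r>m$.

Suppose first that $r=m$. Eliminating $u$ gives $y=Lz+D\mu^{\mathsf T}$, with $D$ positive definite and $\dot z$ linear in $(z,\mu)$. Systems of this kind are studied in [18]. The complementary pair $(y,\mu)$ is a continuous function of $(t,Lz)$, positively homogeneous in $Lz$ and nonzero when $Lz\ne0$. Proposition 1 gives a bounded partition on each piece of which the pair vanishes, or one of its components is positive throughout. In the latter case either set $\mu_j=0$, or solve $y_j=0$ for $\mu_j$. This replaces $D$ by a principal submatrix or a Schur complement, and induction on its order finishes the case.

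Now let $r>m$. The first bound in Theorem 1 and Proposition 2(a) reduce us to pieces on which $|\mu|\le K|\mu H|$. Write

$$
y=\xi+H\omega,\qquad \mu H=\eta+\omega^{\mathsf T}R,
$$

where $\xi=\Pi y$, $\omega=H^+y$, and $\zeta=(\xi,\eta)$ is linear in $z$. The identity

$$
0=\mu y=\mu\xi+\eta\omega+\omega^{\mathsf T}R\omega
$$

gives $|y|+|\mu|=O(|\zeta|)$. Thus Proposition 1 applies to $\zeta$, and pieces on which $\zeta=0$ need no further attention.

Two complementary pairs with the same $(t,\zeta)$ satisfy

$$
(\omega-\omega')^{\mathsf T}R(\omega-\omega')=(\mu-\mu')(y-y')\le0,
$$

so they have the same $y$. By compactness, $y/|\zeta|$ is a uniformly continuous function of $(t,\zeta/|\zeta|)$. Given $\delta$, we may therefore assume that $\zeta$ is $\delta$-steady and that $y/|\zeta|$ varies by less than $\delta$.

Either some $y_j$ is then positive throughout the piece, or $|y|\le\sqrt r\,\delta|\zeta|$. In the second case $\mu H$ is nonzero and $O(\delta)$-steady. For small $\delta$, Proposition 2(b) settles a row or gives (3.6). In the latter event, Proposition 1 for $\Pi y$ and Proposition 2(c) give pieces on which $y=0$ or a row is settled. This completes the induction.

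Finally, let $S$ be the set of rows with $y_j=0$ on one of the resulting pieces. If $|S|\ge m$, these equations determine $u$ linearly from $x$. Otherwise $H_SR^{-1}H_S^{\mathsf T}$ is nonsingular and $\mu$ vanishes off $S$, so $u$ and $\mu$ are determined linearly from $z$. In both cases $u$ comes from a linear differential equation with coefficients analytic on $T$. *Q.E.D.*

## 5. Necessity of the condition on the minors

The obstruction is the infinite sequence of contacts at a third order state constraint, known from Robbins [15] and from Dikusar and Milyutin [3]. We construct the version that we need, and then show that every vanishing minor allows it to occur.

For $0<\kappa\le\infty$, consider the problem

$$
\text{minimize}\ \int_0^1X\,dt\quad\text{subject to}\quad X'''=1-v,\quad X\ge0,\quad 0\le v\le\kappa,\tag{5.1}
$$

with $X,X',X''$ prescribed at both ends. When $\kappa=\infty$, the control $v$ may be any nonnegative measure.

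PROPOSITION 5. *For $\kappa=\infty$, and also for some finite $\kappa$, the end conditions can be chosen so that (5.1) has an optimal control, but no optimal control is analytic on an interval $(0,\delta)$.*

PROOF. Take $0<\alpha<1$, $1<\theta<1/\alpha$, a small $\varepsilon\ge0$, and $c_1,c_2>0$. For each integer $k$, let the measure $w$ have mass $c_1\alpha^k$ at $\alpha^k$. Let $v$ have mass $c_2\alpha^k$ spread uniformly over $\alpha^k[\theta-\varepsilon,\theta+\varepsilon]$. Its density on these intervals is $\kappa=c_2/(2\varepsilon)$. If $\varepsilon=0$, it consists of atoms and $\kappa=\infty$. Put

$$
X(t)=\frac{t^3}6-\frac12\int_0^t(t-s)^2\,dv(s),\qquad
P(t)=\frac{t^3}6-\frac12\int_0^t(t-s)^2\,dw(s).
$$

Both functions are multiplied by $\alpha^3$ when $t$ is multiplied by $\alpha$. Summing geometric series gives

$$
P=\frac{t^3}6-\frac{c_1}2q(t)\ \text{ on }[1,1/\alpha],\qquad
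X=\frac{t^3}6-\frac{c_2}2q_\varepsilon(t)\ \text{ on }[\theta+\varepsilon,(\theta-\varepsilon)/\alpha],
$$

where the positive functions $q$ and $q_\varepsilon$ are

$$
q(t)=\frac{t^2}{1-\alpha}-\frac{2t}{1-\alpha^2}+\frac1{1-\alpha^3},\qquad
q_\varepsilon(t)=\theta^2q(t/\theta)+\frac{\varepsilon^2}{3(1-\alpha^3)} .
$$

We want $P$ to vanish at $\theta\pm\varepsilon$, with a double zero if $\varepsilon=0$, and $X$ to have a double zero at $1/\alpha$. Suitable positive $c_1,c_2$ exist provided that two equations hold: the divided difference of $q/t^3$ at $\theta\pm\varepsilon$ vanishes, and the derivative of $q_\varepsilon/t^3$ vanishes at $1/\alpha$. These equations are analytic in the parameters, including at $\varepsilon=0$.

Set $\omega=\alpha^{1/2}+\alpha^{-1/2}$ and $\theta=\alpha^{-1/2}e^\tau$. At $\varepsilon=0$ the equations are, up to nonzero factors,

$$
F(\omega,\tau)=F(\omega,-\tau)=0,\qquad
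F(\omega,\tau)=e^{2\tau}-\frac{4e^\tau}{\omega}+\frac3{\omega^2-1}.
$$

Since

$$
F(\omega,0)=\frac{(\omega-2)(\omega^2-2\omega-2)}{\omega(\omega^2-1)},
$$

they hold at $\omega=1+\sqrt3$, $\tau=0$. At this point $F_\omega\ne0$ and $F_\tau=2-4/\omega\ne0$, so the Jacobian $-2F_\omega F_\tau$ is nonzero. The implicit function theorem gives solutions for all small $\varepsilon$.

At $\varepsilon=0$, comparison of the sum and product of the roots of the cubic shows that

$$
P(t)=\frac16(t-\theta)^2\Big(t-\frac1{1+\alpha}\Big)\quad\text{on }[1,1/\alpha],
$$

and $X(t)=\theta^3P(t/\theta)$. Thus for $t>0$ both functions are positive apart from their double zeros, where their second derivatives are positive.

For small $\varepsilon>0$, the function $X$ is uniformly close to this one on compact sets, and near $1/\alpha$ it is a nearby cubic with a double zero. Hence $X\ge0$, with equality at the atoms of $w$. The third root of the cubic $P$ remains less than one, so $P$ is negative precisely inside the intervals carrying $v$.

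Take the end conditions from $X$. Let $(\tilde X,\tilde v)$ be any feasible pair. Since $P'''=1-w$, integration by parts gives

$$
\int_0^1(\tilde X-X)\,dt=\int\tilde X\,dw+\int P\,d(\tilde v-v).
$$

Both terms are nonnegative, so $X$ is optimal. Moreover, any optimal pair has $\tilde X(\alpha^k)=0$ for all $k\ge1$, and $\tilde v=0$ wherever $P>0$. If $\tilde v$ were analytic on $(0,\delta)$, it would vanish there. Then $\tilde X$ would be a polynomial of degree three on $(0,\delta)$ with infinitely many zeros, which is impossible. *Q.E.D.*

THEOREM 5. *For a constant matrix $E$ the following are equivalent.*

(a) *Every square submatrix of $E$ is nonsingular.*

(b) *Whenever a problem (P) with this $E$, constant coefficients and linear running cost has an optimal extended solution, it has one whose control consists of finitely many analytic pieces and $\delta$-functions.*

*If (a) fails, there is a counterexample to (b) with four states and fixed endpoints.*

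PROOF. Theorem 3 shows that (a) implies (b). Suppose that (a) fails. Then $H=\binom EI$ has a minimal dependent set $S$ of at most $m$ rows. Choose $i\in S$, extend $S\setminus\{i\}$ to a basis $J$, and choose $j\in J\setminus S$.

Let $h$ be the vector in the range of $H$ with $h_j=1$ and $h_s=0$ for $s\in J\setminus\{j\}$. Row $i$ is a combination of the rows in $S\setminus\{i\}$, so $h_i=0$. If $h\ge0$, put $\kappa=\infty$ and $g=0$. Otherwise take a finite $\kappa$ from Proposition 5 and put $g_s=\kappa\max(0,-h_s)$.

With $e_i$ the $i$th unit vector, consider the system

$$
y=H\tilde u+Xe_i+g\ge0,\qquad X'''=1-y_j,\qquad \dot z=\sum_{s\in J\setminus\{j\}}y_s .
$$

Its states are $X,X',X'',z$. Take the last $m$ components of $y$ as the control $u$. The remaining components then have the form $Cx+Eu+d$, so this is a system of the type appearing in (P), with the given matrix $E$.

Minimize $\int_0^1X\,dt$, subject to the end conditions of Proposition 5 and to $z=0$ at both ends. The conditions on $z$ force $y_s=0$ for $s\in J\setminus\{j\}$. Writing $v=y_j$, we obtain

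$$
y=vh+Xe_i+g .
$$

The inequality $y\ge0$ now says exactly that $X\ge0$ and $0\le v\le\kappa$. The problem is therefore (5.1), and Proposition 5 contradicts (b). *Q.E.D.*

Theorem 5 concerns all choices of $A$, $B$ and $C$. Particular choices can give finite switching even when a minor of $E$ vanishes, as the separated programs show. We have not classified those choices, nor estimated the constant $N_0$ in Corollary 1.
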